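# CONDITIONING WITH MEASURABLE GAUGES AND FRÉCHET SUBGRADIENTS

Claude

*Autonomous unpublished manuscript*

We study a lower semicontinuous function $f$ whose Fréchet subgradients at distance $t\in\,]0,r[$ from its set $S$ of minimizers have norm at least $\varphi(t)$. The gauge $\varphi$ is only assumed to be measurable and locally bounded away from $0$; its lower semicontinuous hull is denoted by $\varphi_*$. In a Hilbert space, we prove that at distance $t$ the value of $f-\min f$ is at least the smaller of $\int_0^t\min(\varphi,2\varphi_*)$ and $\int_t^r\varphi$. This follows from an inequality between three distances. Both integrands in that inequality are optimal for every bounded gauge, when $r$ is finite and the dimension is at least two. For convex $S$, the integrands $\varphi$ and $\varphi_*$ are valid in any Asplund space. No constant greater than $1$ can take the place of $2$ for arbitrary $S$ in $c_0$, or for proximal subgradients.

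Keywords: Conditioning, error bounds, Fréchet subdifferential, growth function, measurable gauge, nice behavior, semiconcavity.

AMS subject classification: 49J52, 90C30, 26A24

## 1 Introduction

A lower bound on the subgradients of a function away from its minimizers forces the function to grow. We ask how much of this growth survives when the bound depends irregularly on the distance to the minimizers, for instance when it is weaker on a null set of distances. On the line, Lebesgue's theorem suggests that nothing is lost: an increasing function with $f'\ge\varphi$ almost everywhere satisfies $f(t)-f(0)\ge\int_0^t\varphi$. We shall see that in the Euclidean plane countably many exceptional distances may already matter, and we determine by how much.

Let $f$ be lower semicontinuous (l.s.c.) on a Banach space, with minimum $m$ and nonempty set of minimizers $S$. Let $d(x)$ be the distance from $x$ to $S$. The assumption under study is
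$$\|x^*\|\ge\varphi(d(x))\qquad\text{whenever } d(x)\in I,\ x^*\in\partial f(x),\tag{1}$$
where $I$ is an interval with endpoints $0$ and $r$. For nondecreasing $\varphi$ and a subdifferential which is variational in his sense, Penot [16, Theorem 9.1], following [18] and [7], deduces that
$$f(x)-m\ge d(x)\sup_{0<c<1}(1-c)\varphi(cd(x))\qquad\text{for } d(x)\le r/2 .$$

Corvellec and Motreanu [8] obtained the sharp bound $\int_0^{d(x)}\varphi$ for continuous nondecreasing gauges, using the strong slope and a change of metric. Local versions are in [2], and a synthesis is in [9, Section 5]. Irregular data are treated in terms of slopes in [10] and [14]. However, the known passage from Fréchet subgradients to slopes involves neighboring points, and so it replaces $\varphi$ by its l.s.c. hull $\varphi_*$.

Our purpose is to go beyond that hull. For the Fréchet subdifferential on a Hilbert space, and any measurable $\varphi$ locally bounded away from $0$ on $I=\,]0,r[$, we show that (1) implies
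$$f(x)-m\ \ge\ \min\Big\{\int_0^{d(x)}\min(\varphi,2\varphi_*),\ \int_{d(x)}^r\varphi\Big\}\qquad\text{for } d(x)\in I.\tag{2}$$
For example, let $r=\infty$ and let $\varphi$ equal $1$ on the rationals and $2$ elsewhere. The hull gives $f-m\ge d$, whereas (2) gives $f-m\ge 2d$.

More generally, in a Hilbert space the sharp integral bound for a nondecreasing gauge only requires (1) at almost every distance, and one half of (1) at the remaining distances. The fraction one half cannot be lowered in dimension at least two. When (1) holds at every distance with a nondecreasing gauge, we recover the known bound, which is already optimal.

Section 2 fixes the terminology, and section 3 contains two tools. Section 4 deals with Asplund spaces, where convexity of $S$ makes the full integral of $\varphi$ available. The main result is in section 5. It refines (2) into an inequality between three distances, and it replaces $2$ by a constant $\mu\in[2,\infty]$ depending on the angles of $S$. Section 6 proves the optimality of its integrands for bounded gauges on bounded intervals. Section 7 shows that the result fails for proximal subgradients and in the space $c_0$.

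## 2 Subgradients, gauges and growth rates

Throughout, $X$ is a Banach space, $f:X\to\mathbb R\cup\{\infty\}$ is l.s.c. and attains a finite minimum $m$, and $S$, $d$ are as above.

From now on $\partial$ is the Fréchet subdifferential. Thus $x^*\in\partial g(x)$ if $g(x)$ is finite and $g(x+h)\ge g(x)+\langle x^*,h\rangle-o(\|h\|)$. We set $\partial^+g:=-\partial(-g)$, and we denote the slope of $g$ by
$$|\nabla g|(x):=\limsup_{h\to0}\frac{(g(x)-g(x+h))_+}{\|h\|}.$$
Our estimates hold a fortiori if (1) is assumed for a larger subdifferential, such as the Hadamard, limiting or Clarke subdifferential.

**Remark.** Some restriction on the subdifferential is needed to improve [16, Theorem 9.1]. Assign to the single function $f(x)=x^2/4$ on $\mathbb R$ the "subgradient" $x$. This assignment is variational in the sense of [16, Definition 3.1], because $f(x)<\lambda\rho$ implies $|x|<\lambda+\rho$. Condition (1) holds with $\varphi(t)=t$, and Penot's estimate is an equality.

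The following rules are immediate from the definitions.

(R1) $\partial g(x)+\partial h(x)\subset\partial(g+h)(x)$.

(R2) Let $g$ be Lipschitzian and let $V:\mathbb R\to\mathbb R$ have derivative $c$ at $g(x)$. Then $\partial(V\circ g)(x)$ contains $c\,\partial g(x)$ if $c\ge0$, and contains $c\,\partial^+g(x)$ if $c\le0$.

(R3) If $g\le h$ and $g(x)=h(x)$, every element of $\partial g(x)$ has norm at least $|\nabla h|(x)$.

(R4) If $g(x\pm h_n)\le g(x)-c\|h_n\|$ for both signs, with $c>0$ and $0\ne h_n\to0$, then $\partial g(x)=\emptyset$.

We also need a known consequence of Fabian's fuzzy sum rule [12]. Recall that Hilbert spaces and $c_0$ are Asplund spaces.

**Lemma 2.1** ([1, Proposition 4.1], [9, Lemma 2.2(v)]) *Let $g$ be l.s.c. on an Asplund space and finite at $x$, with $|\nabla g|(x)<c$. Then there are $x_n\to x$ and $x_n^*\in\partial g(x_n)$ such that $g(x_n)\to g(x)$ and $\|x_n^*\|<c$.*

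To cover gauges which vanish near $0$, we henceforth let $I=\,]r_0,r[$ with $0\le r_0<r\le\infty$.

**Definition 2.2** *A gauge on $I$ is a Lebesgue measurable function $\varphi:I\to\,]0,\infty]$ whose l.s.c. hull*
$$\varphi_*(t):=\sup_{\delta>0}\ \inf\{\varphi(s):s\in I,\ |s-t|<\delta\}$$
*is positive on $I$.*

As in [16, Section 7], we measure growth by the function
$$\rho(t):=\rho_f(t):=\inf\{f(x)-m: d(x)=t\},\qquad \inf\emptyset:=\infty .$$
Its strict quasiconcavity is the subject of [16, Proposition 7.9]. The next definition quantifies that property.

**Definition 2.3** *A pair $(\omega_0,\omega_1)$ of nonnegative measurable functions on $I$ is a pair of growth rates for $f$ if, for all $s<t<u$ in $I$,*
$$\rho(t)\ge\min\Big\{\rho(s)+\int_s^t\omega_0,\ \ \rho(u)+\int_t^u\omega_1\Big\}.\tag{3}$$

Since $\rho\ge0$, letting $s\downarrow r_0$ and $u\uparrow r$ in (3) gives
$$f(x)-m\ge\min\Big\{\int_{r_0}^{d(x)}\omega_0,\ \int_{d(x)}^r\omega_1\Big\}\qquad\text{for } d(x)\in I.\tag{4}$$

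## 3 Differentiable primitives and comparison

We shall integrate a measurable function in such a way that the primitive is differentiable at every point. Call a function on $\mathbb R$ *regular* if it is bounded and approximately continuous. Regular functions form a vector lattice containing the bounded continuous functions, and each of them is everywhere the derivative of its indefinite integral [5, Chapter II].

We use the following theorem of Zahorski ([17]; see also [5, Chapter II]): if an $F_\sigma$ set $E\subset\mathbb R$ has density $1$ at each of its points, then $E=\{z>0\}$ for some regular $z:\mathbb R\to[0,1]$.

**Lemma 3.1** *Let $\omega\ge0$ be measurable on an open interval $U$, and let $c<\int_U\omega$. There is a regular function $\psi\ge0$, with compact support in $U$, such that $\psi\le\omega$ at every point of $U$ and $\int\psi>c$.*

**Proof.** Choose finitely many disjoint compact sets $K_j\subset U$ and numbers $c_j\ge0$ such that $\sum c_j1_{K_j}$ is at most $\omega$ and has integral greater than $c$. Let $E_j\subset K_j$ be an $F_\sigma$ set of density points of $K_j$, with the same measure as $K_j$. Then $E_j$ has density $1$ at each of its points. Let $z_j$ be the function given by Zahorski's theorem. By monotone convergence, $\psi:=\sum c_j\min(1,nz_j)$ is suitable for large $n$. $\square$

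The next lemma follows a familiar comparison scheme (see [10] for slopes). Its first alternative produces a subgradient of $f$ at the very point under consideration, so that no semicontinuity of $\varphi$ is involved.

**Lemma 3.2** *Let $X$ be Asplund and let $f$ satisfy (1) for a bounded gauge $\varphi$. Let $s<u$ in $I$. Let $v:X\to\mathbb R$ be bounded and continuous, with $v\le f-m$ wherever $d\in\{s,u\}$. Suppose that at each $x$ with $s<d(x)<u$ one of the following holds:*

*(a) $\partial v(x)$ has an element of norm at most $\varphi(d(x))$;*

*(b) $|\nabla v|(x)\le\varphi_*(d(x))$.*

*Then $v\le f-m$ on $C:=\{s\le d\le u\}$.*

**Proof.** Suppose the conclusion fails. For $\tau\in\,]0,1[$, define
$$g:=f-m-\tau v-(1-\tau)\inf v\ \text{ on } C,\qquad g:=\infty\ \text{ off } C .$$
For $\tau$ close to $1$, this function takes a negative value. It is l.s.c., bounded below, and nonnegative where $d\in\{s,u\}$.

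Let $\eta:=(1-\tau)\min_{[s,u]}\varphi_*>0$. Ekeland's principle [11] gives a point at which $g<0$ and $|\nabla g|<\eta$. Lemma 2.1 then gives $y$ and $y^*\in\partial g(y)$ with $g(y)<0$ and $\|y^*\|<\eta$. Thus $\sigma:=d(y)$ lies in $]s,u[$, and near $y$ the function $f$ differs from $g+\tau v$ by a constant.

If (a) holds at $y$ with an element $p$, then $y^*+\tau p\in\partial f(y)$ by (R1). Its norm is less than $\eta+\tau\varphi(\sigma)\le\varphi(\sigma)$, which contradicts (1).

If (b) holds at $y$, then $|\nabla f|(y)\le\|y^*\|+\tau\varphi_*(\sigma)<c<\varphi_*(\sigma)$ for some $c$. Lemma 2.1 yields subgradients of $f$ of norm less than $c$ at points $y_n\to y$. Since $\varphi(d(y_n))>c$ for large $n$, this also contradicts (1). $\square$

## 4 Conditioning in Asplund spaces and the convex case

Assertion (a) below is of the kind provided by the slope methods of [8] and [2], and is included for comparison. Assertion (b) passes beyond the hull. It assumes convexity of $S$ only, so it applies whenever the minimizer is unique.

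**Theorem 4.1** *Let $X$ be Asplund and let $f$ satisfy (1) for a gauge $\varphi$.*

*(a) The pair $(\varphi_*,\varphi_*)$ is a pair of growth rates for $f$.*

*(b) If $S$ is convex, so is the pair $(\varphi,\varphi_*)$.*

**Proof.** The hull of $\min(\varphi,n)$ is $\min(\varphi_*,n)$. By monotone convergence, we may therefore suppose that $\varphi$ is bounded.

Let $(\omega_0,\omega_1)$ be the pair in question, let $s<t<u$ in $I$, and let $\gamma$ be a real number less than the right-hand side of (3). Lemma 3.1 gives regular functions $\psi_0,\psi_1$, with compact supports in $]s,t[$ and $]t,u[$ respectively, such that
$$0\le\psi_i\le\omega_i\ \text{ on } I,\qquad \gamma-\int\psi_0\le\rho(s),\qquad\gamma-\int\psi_1\le\rho(u).$$
Set
$$v(x):=\gamma+\int_t^{d(x)}(\psi_0-\psi_1).$$
Then $v\le f-m$ where $d\in\{s,u\}$, and $v=\gamma$ where $d=t$.

Since $|\nabla v|(x)\le|\psi_0-\psi_1|(d(x))$, alternative (b) of Lemma 3.2 holds, except possibly when $\omega_0=\varphi$ and $d(x)<t$. In that case $d$ is convex and $1$-Lipschitzian, so it has a subgradient $\xi$ at $x$ with $\|\xi\|\le1$. By (R2), $\psi_0(d(x))\xi\in\partial v(x)$, and alternative (a) holds. Hence $\rho(t)\ge\gamma$. $\square$

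## 5 Conditioning in Hilbert spaces: the general case

In this section $X$ is a Hilbert space, identified with its dual. When $S$ is not convex, $d$ may have concave corners, at which the preceding proof breaks down. The following quantities measure these corners.

**Definition 5.1** *Let $\chi$ be the largest number in $[0,1]$ such that $\|\xi\|\ge\chi$ whenever $d(x)\in I$ and $\xi\in\partial^+d(x)$. For $1/\sqrt2\le a\le1$ let*
$$\mu_a:=\frac1{a\sqrt{1-a^2}}\in[2,\infty].$$
*The corner constant of $S$ on $I$ is $\mu:=\mu_a$ with $a=\max(\chi,1/\sqrt2)$.*

The number $\mu_a$ increases with $a$. One always has $\mu\ge2$, and $\mu=\infty$ when $S$ is convex. For compact subsets of $\mathbb R^n$, the number $\chi$ is the infimum over $I$ of the critical function of [6].

We shall round off the corners of $d$ by the sup-convolution of Lasry and Lions [13]. What matters is how the subgradients of the rounded function compare with the supergradients of $d$ at the same point. For $a^2=1/2$, the computation below is the one behind Minty's correspondence between monotone and nonexpansive maps [15].

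**Lemma 5.2** *Let $a\in[1/\sqrt2,1[$ satisfy $a\le\max(\chi,1/\sqrt2)$. Let $[s,u]\subset I$ and $\eta>0$. There is a $1$-Lipschitzian function $k$ on $X$ with the following property. Whenever $s\le d(x)\le u$, one has $d(x)\le k(x)\le d(x)+\eta$, and there are $p\in\partial k(x)$ and $\xi\in\partial^+d(x)$ such that*
$$\|p\|\le1,\qquad\|\xi\|\le1,\qquad\|p-a^2\xi\|\le\mu_a^{-1}+\eta.\tag{5}$$

**Proof.** Let $c:=s/2$ and
$$H(t):=\frac c2+\frac{t^2-(t-c)_+^2}{2c}\qquad(t\ge0).$$
This function is increasing and $1$-Lipschitzian, and $H(t)=t$ for $t\ge c$. So $g:=H\circ d$ is $1$-Lipschitzian and equals $d$ where $d\ge c$. Since $g(x)=\inf_{z\in S}H(\|x-z\|)$, the continuous function
$$G(x):=\frac{\|x\|^2}{2c}-g(x)=\sup_{z\in S}\frac{2\langle x,z\rangle-\|z\|^2+(\|x-z\|-c)_+^2}{2c}-\frac c2$$
is convex. Therefore $\partial^+g(x)=x/c-\partial G(x)$ is never empty. By monotonicity of $\partial G$,
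$$\langle p-\xi,y-x\rangle\le c^{-1}\|y-x\|^2\qquad\text{for }\xi\in\partial^+g(x),\ p\in\partial^+g(y).\tag{6}$$

For $0<\lambda<c$ set
$$k(x):=\sup_{y\in X}\Big(g(y)-\frac{\|y-x\|^2}{2\lambda}\Big).$$
Then $k$ is $1$-Lipschitzian and $g\le k\le g+\lambda/2$.

Fix $x$ with $s\le d(x)\le u$. The function being maximized is continuous and strongly concave, so it has a maximizer $y$. Put $p:=(y-x)/\lambda$. The inequality
$$k(x')\ge g(y')-\frac{\|y'-x'\|^2}{2\lambda}$$
holds for all $x',y'$, with equality at $(x,y)$. Hence $p\in\partial k(x)$ and $p\in\partial^+g(y)$. In particular $\|p\|\le1$ and $\|y-x\|\le\lambda$.

For $\lambda$ small, independently of $x$, we have $d(y)\in I$ and $d(y)>c$. Then $p\in\partial^+d(y)$, so $\|p\|\ge\chi$.

Take any $\xi\in\partial^+g(x)=\partial^+d(x)$. It has norm at most $1$, and (6) gives $\langle\xi,p\rangle\ge\|p\|^2-\lambda/c$. Consequently
$$\|p-a^2\xi\|^2\le(1-2a^2)\|p\|^2+a^4+\frac{2\lambda}c\le a^2(1-a^2)+\frac{2\lambda}c .$$
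The last step holds because either $1-2a^2=0$, or $1-2a^2<0$ and $\|p\|\ge\chi\ge a$. It remains to take $\lambda$ small enough. $\square$

We can now prove the main result. The comparison function increases with the rounded distance $k$, and it is corrected by a decreasing function of the true distance $d$. Both parts have subgradients at every relevant point. The correction shortens the resulting subgradient at the distances where $\varphi$ is small, at little cost in the integral.

**Theorem 5.3** *Let $X$ be a Hilbert space, let $f$ satisfy (1) for a gauge $\varphi$ on $I=\,]r_0,r[$, and let $\mu\in[2,\infty]$ be the corner constant of $S$ on $I$. Then $(\min(\varphi,\mu\varphi_*),\varphi)$ is a pair of growth rates for $f$. In particular, whenever $d(x)\in I$,*
$$f(x)-m\ge\min\Big\{\int_{r_0}^{d(x)}\min(\varphi,\mu\varphi_*),\ \int_{d(x)}^r\varphi\Big\},$$
*and this holds with $2$ in place of $\mu$ whatever the set $S$.*

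**Proof.** By monotone convergence, we may suppose that $\varphi$ is bounded and that $\mu=\mu_a$ with $a<1$ as in Lemma 5.2. (If $\chi=1$, let $a\uparrow1$ at the end.) Write $\omega:=\min(\varphi,\mu\varphi_*)$.

Fix $s<t<u$ in $I$ and a real number $\gamma$ less than the right-hand side of (3) for the pair $(\omega,\varphi)$. Choose $\varepsilon>0$ and $\tau\in\,]0,1[$ such that
$$\gamma-\tau\Big(\int_s^t\omega-\varepsilon\Big)\le\rho(s).\tag{7}$$
By Lemma 3.1, choose a regular function $\psi_1\ge0$ with compact support in $]t,u[$, such that $\psi_1\le\varphi$ on $I$ and $\gamma-\int\psi_1\le\rho(u)$.

*Step 1: two functions on $]s,t[$.* There is a continuous $\alpha\ge0$, with compact support in $]s,t[$, such that
$$\alpha\le\mu\varphi_*\ \text{ on } ]s,t[,\qquad\int_s^t|\alpha-\omega|<\varepsilon .$$
Indeed, first take a continuous $\alpha_0\ge0$ with compact support in $]s,t[$ satisfying the second condition. Take continuous functions $c_n\ge0$ increasing to the l.s.c. function $\mu\varphi_*$. Then $\min(\alpha_0,c_n)$ converges to $\min(\alpha_0,\mu\varphi_*)$, which is pointwise at least as close to $\omega$ as $\alpha_0$ is. So $\alpha:=\min(\alpha_0,c_n)$ works for large $n$.

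On $]s,t[$, the function
$$\omega':=\min\Big(\alpha,\frac{\mu\varphi-\alpha}{\mu-1}\Big)$$
is nonnegative. Since $\varphi\ge\omega$ and $\mu\ge2$, it satisfies $\omega'\ge\omega-|\alpha-\omega|$. Lemma 3.1 applied to $\omega'$ gives a regular function $\psi$, with compact support in $]s,t[$, such that
$$0\le\psi\le\alpha,\qquad\psi+\frac{\alpha-\psi}\mu\le\varphi\ \text{ on } ]s,t[,\qquad\int\psi>\int_s^t\omega-\varepsilon.\tag{8}$$
The function $\beta:=a^2(\alpha-\psi)$ is regular and nonnegative, and $\alpha-\beta\ge\psi$.

*Step 2: the comparison function.* Choose $\eta>0$ so small that $\alpha$ vanishes on $[s,s+\eta]$ and
$$e:=\eta\max\alpha+\sup_{|\sigma-\sigma'|\le\eta}|\alpha(\sigma)-\alpha(\sigma')|\ \le\ (1-\tau)\min_{[s,u]}\varphi_* .$$
Let $k$ be given by Lemma 5.2, and define the bounded continuous function
$$v(x):=\gamma+\tau\int_t^{k(x)}\alpha-\int_t^{d(x)}(\tau\beta+\psi_1).$$
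Where $d=t$ we have $v=\gamma$. Where $d=u$ we have $v=\gamma-\int\psi_1\le\rho(u)$. Where $d=s$, (7) and (8) give
$$v=\gamma-\tau\int(\alpha-\beta)\le\gamma-\tau\int\psi\le\rho(s).$$

*Step 3: its subgradients.* Let $\sigma:=d(x)\in\,]s,u[$, and take $p,\xi$ as in (5). By (R1) and (R2),
$$w:=\tau\alpha(k(x))\,p-\big(\tau\beta(\sigma)+\psi_1(\sigma)\big)\xi\ \in\ \partial v(x).$$
If $\sigma\ge t$, then $w=-\psi_1(\sigma)\xi$, so $\|w\|\le\varphi(\sigma)$. If $\sigma<t$, then
$$\tau^{-1}w=\big(\alpha(k(x))-\alpha(\sigma)\big)p+\psi(\sigma)p+\big(\alpha(\sigma)-\psi(\sigma)\big)(p-a^2\xi).$$
By (5) and (8),
$$\|w\|\le\tau\Big(\psi(\sigma)+\frac{\alpha(\sigma)-\psi(\sigma)}\mu+e\Big)\le\tau\varphi(\sigma)+e\le\varphi(\sigma).$$
Thus alternative (a) of Lemma 3.2 holds at every point concerned, and $\rho(t)\ge\gamma$. This proves (3), and the last assertion is (4). $\square$

For the monotone gauges of [16, Theorem 9.1], the result takes the following form.

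**Corollary 5.4** *Let $X$ be a Hilbert space, let $\varphi_0:\,]0,r[\,\to\mathbb R_+$ be nondecreasing, and let $N\subset\,]0,r[$ be a null set. Suppose that, for $0<d(x)<r$ and $x^*\in\partial f(x)$,*
$$\|x^*\|\ge\varphi_0(d(x))\ \text{ if } d(x)\notin N,\qquad\|x^*\|\ge\tfrac12\varphi_0(d(x))\ \text{ if } d(x)\in N .$$
*Then $f(x)-m\ge\int_0^{d(x)}\varphi_0$ whenever $d(x)<r$ and $2\int_0^{d(x)}\varphi_0\le\int_0^r\varphi_0$, in particular whenever $d(x)\le r/2$. If $S$ is convex, $\frac12$ may be replaced by any $\kappa\in\,]0,1]$.*

**Proof.** We may suppose that $\varphi_0$ is not identically $0$. Let $I$ be the interior of $\{\varphi_0>0\}$. Let $\varphi$ equal $\varphi_0$ off $N$ and $\kappa\varphi_0$ on $N$, with $\kappa=\frac12$ in the first assertion. Then $\varphi_*(t)\ge\kappa\varphi_0(t-)>0$ on $I$. Since $\mu\kappa\ge1$, both rates in Theorem 5.3 equal $\varphi_0$ almost everywhere. $\square$

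## 6 Optimality of the rates

In this section $X$ is a Hilbert space of dimension at least two, $I=\,]0,r[$ with $r<\infty$, and $\varphi$ is a gauge bounded by $M$. We extend $\varphi$ and $\varphi_*$ by $0$ on $[r,\infty[$.

The following construction shows where the corner constant comes from. The function has narrow valleys along the level sets of $d$ on which $\varphi$ is small. The valleys lead down to a crease on which there is no subgradient, so that (1) imposes nothing there.

**Proposition 6.1** *Let $a\in[1/\sqrt2,1[$ and $\varepsilon>0$. There is a Lipschitzian function $f$ satisfying (1), whose set of minimizers is a union of two half-spaces with $\chi=a$, and such that*
$$\rho_f(t)=\Gamma(t):=\int_0^t(\mu_a\varphi_*+\varepsilon)\qquad\text{for all } t>0 .$$

**Proof.** Write $b:=\sqrt{1-a^2}$ and $\mu:=\mu_a=1/(ab)$. Let $x_1,x_2$ be the coordinates along two orthonormal vectors $e_1,e_2$, and set
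$$S:=\{x: ax_1\le b|x_2|\},\qquad y(x):=|x_2|/a .$$
Then $d(x)=(ax_1-b|x_2|)_+$. Outside $S$, the supergradients of $d$ lie in the segment with endpoints $ae_1\pm be_2$, and they fill it when $x_2=0$. Hence $\chi=a$.

Let $L:=\mu M+\varepsilon$ and $\eta:=\varepsilon/(6\mu)$. Then $L\ge2M$, and $\Gamma$ is $L$-Lipschitzian. In each dyadic interval $J=\,]j2^{-n},(j+1)2^{-n}]$, with integers $j,n\ge0$, choose $s_J$ such that $\varphi(s_J)\le\inf_J\varphi+\eta$. For $t,y\ge0$ put
$$F_J(t,y):=\Gamma(s_J)+L|t-s_J|+Ly-(L-\varphi(s_J))\min(y,6\mu|J|),$$
$$F(t,y):=\min\{Lt,\ \inf_JF_J(t,y)\},\qquad f(x):=F(d(x),y(x)).$$

The function $f$ is Lipschitzian. We have $F(t,y)\ge\Gamma(t)$ and $F(0,y)=0$. Moreover $F(t,0)=\Gamma(t)$, because the points $s_J$ are dense. Thus $S$ is the set of minimizers, and $\rho_f=\Gamma$. It remains to check (1) at a point $x$ with $t:=d(x)\in I$. Write $y:=y(x)$.

*Case $y>0$.* We first show that the infimum defining $F(t,y)$ is attained. Every $J$ satisfies
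$$F_J(t,y)\ge\Gamma(t)+Ly-6\mu L|J| .$$
If $J$ contains $t$ and $6\mu|J|\le y$, then
$$F_J(t,y)\le\Gamma(t)+Ly+2L|J|-3\mu L|J|<\Gamma(t)+Ly .$$
So all sufficiently short intervals may be discarded. Since $F_J(t,y)\ge L|t-s_J|$, all but finitely many of the others may be discarded too.

By (R3), it suffices to show that a term attaining the infimum has slope at least $\varphi(t)$ at $x$.

- The term $Ld$ has slope $L$.
- If the term is $F_J$ with $s_J\ne t$, move along $e_1$ or $-e_1$ so that $d$ approaches $s_J$. This keeps $y$ fixed and decreases the term at rate $La\ge M$.
- If the term is $F_J$ with $s_J=t$, move along the unit vector $-be_1-a\,\mathrm{sign}(x_2)e_2$. This keeps $d$ fixed and decreases $y$ at rate $1$. The term decreases at rate at least $\varphi(s_J)=\varphi(t)$.

*Case $y=0$.* We show that $\partial f(x)=\emptyset$. Let $\ell:=\liminf_{s\to t,\,s<t}\varphi(s)$. Take any $\delta\in\,]0,\min(t,1)[$ small enough that $\varphi>\ell-\eta$ on $]t-\delta,t[$. Then $\varphi_*\ge\ell-\eta$ on that interval.

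Choose $s\in\,]t-\delta/2,t[$ with $\varphi(s)<\ell+\eta$. Let $J\ni s$ be dyadic with $(t-s)/4<|J|\le(t-s)/2$. Setting $\sigma:=t-s_J$, we have
$$0<\sigma<\delta,\qquad\sigma\le6|J|,\qquad\varphi(s_J)<\ell+2\eta .$$
At the two points $x\pm(\sigma/b)e_2$, the functions $d$ and $y$ take the values $s_J$ and $\mu\sigma$. Therefore
$$\begin{aligned}f(x\pm(\sigma/b)e_2)&\le\Gamma(s_J)+\mu\sigma\varphi(s_J)\\&\le\Gamma(t)-\big(\mu(\ell-\eta)+\varepsilon\big)\sigma+\mu\sigma(\ell+2\eta)=f(x)-\frac{\varepsilon\sigma}2 .\end{aligned}$$
Since $\delta$ is arbitrarily small, (R4) applies. $\square$

**Theorem 6.2** *Under the assumptions of this section, let $a\in[1/\sqrt2,1]$. Let $\mathcal F$ be the class of Lipschitzian functions which satisfy (1) and whose set of minimizers is nonempty with $\chi\ge a$.*

*(a) If $(\omega_0,\omega_1)$ is a pair of growth rates for every $f\in\mathcal F$, then $\omega_0\le\min(\varphi,\mu_a\varphi_*)$ and $\omega_1\le\varphi$ almost everywhere.*

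*(b) If $\varphi\le\mu_a\varphi_*$ almost everywhere, or if $\varphi\ge\mu_a\varphi_*$ almost everywhere, then for each $t\in I$*
$$\inf_{f\in\mathcal F}\rho_f(t)=\min\Big\{\int_0^t\min(\varphi,\mu_a\varphi_*),\ \int_t^r\varphi\Big\}.$$

**Proof.** Given $\varepsilon>0$, the Vitali–Carathéodory theorem provides an l.s.c. function $q$ on $I$ with $\varphi\le q\le M$ and $\int_I(q-\varphi)<\varepsilon$. Let $S$ be a half-space, let $L\ge M$, and set
$$f_1:=\int_0^{\min(d,r)}q,\qquad f_2:=\min\Big\{Ld,\ \varepsilon+\int_{\min(d,r)}^rq\Big\}.$$
Since $q$ is l.s.c., both integral terms have slope at least $q(d(x))$ when $d(x)\in I$. By (R3), $f_1$ and $f_2$ belong to $\mathcal F$. When $a<1$, let $f_3\in\mathcal F$ be the function of Proposition 6.1.

If $\rho$ is finite and strictly increasing on an interval, the second term in (3) exceeds $\rho(t)$ there. Hence (3) forces $\omega_0\le\rho'$ almost everywhere on that interval. Likewise, $\omega_1\le-\rho'$ almost everywhere on an interval where $\rho$ is finite and strictly decreasing.

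Apply this to $f_1$, and to $f_2$ with $L\to\infty$. We obtain $\omega_0\le q$ and $\omega_1\le q$ almost everywhere. When $a<1$, the function $f_3$ also gives $\omega_0\le\mu_a\varphi_*+\varepsilon$ almost everywhere. Letting $\varepsilon\to0$ proves (a).

The same functions show that the infimum in (b) is at most each of $\int_0^t\varphi$, $\int_t^r\varphi$ and $\int_0^t\mu_a\varphi_*$. Under either assumption in (b), the least of these numbers is the stated value. The reverse inequality is Theorem 5.3. $\square$

In particular, the fraction $\frac12$ in Corollary 5.4 cannot be lowered. Take $\varphi_0=1$ on $]0,1[$, let $N$ consist of the rationals, and let $0<\kappa<\frac12$. Proposition 6.1 with $a=1/\sqrt2$ gives a function satisfying the assumptions with $\kappa$ in place of $\frac12$, for which $\rho_f(t)=(2\kappa+\varepsilon)t<t$ on $]0,1[$ when $\varepsilon$ is small.

Assertion (a) covers every bounded gauge. When $\varphi-\mu_a\varphi_*$ changes sign, we do not claim that the integrated estimate (4) is the best possible one.

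## 7 The roles of the subdifferential and of the norm

In both examples below, $I=\,]0,\infty[$ and $0<\varepsilon\le1$. The gauge $\varphi$ equals $1$ at the dyadic rationals and an arbitrary constant $M>1$ elsewhere, so that $\varphi_*=1$. Each example shows that, in its setting, no constant greater than $1$ can replace $2$ in (2).

**Example 7.1** (Proximal subgradients.) These are defined as Fréchet subgradients are, with $O(\|h\|^2)$ in place of $o(\|h\|)$. Lipschitzian functions with very few of them are known from [3] and [4]; a series of Takagi type suffices here. On $\mathbb R$ let
$$f(x):=(1+4\varepsilon)|x|+\varepsilon\sum_{n\ge0}2^{-n/2}\,\mathrm{dist}(x,2^{-n}\mathbb Z).$$
The sum is $4$-Lipschitzian. Hence $S=\{0\}$, $f(x)\le(1+8\varepsilon)|x|$, and all subgradients at points $x\ne0$ have modulus at least $1$.

Let $x$ be non-dyadic, with neighbors $x'<x<x''$ in $2^{-n}\mathbb Z$. The terms of index less than $n$ are affine on $[x',x'']$, and the other terms vanish at its endpoints. So $f(x)$ exceeds the value of the chord by at least
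$$\varepsilon2^{-n/2}\min(x-x',x''-x)\ge\varepsilon2^{n/2}(x-x')(x''-x).$$
A proximal subgradient at $x$ would bound this excess by $C(x-x')(x''-x)$ for all large $n$, with $C$ independent of $n$. Thus there is none, and (1) holds for proximal subgradients.

**Example 7.2** (Fréchet subgradients in $c_0$.) Fix $n\ge2$ and let $S:=\{x\in c_0:\min_{i\le n}x_i\le0\}$. For $x\notin S$, let $t:=d(x)=\min_{i\le n}x_i$, and let $y\ge0$ be the difference between the two smallest of $x_1,\dots,x_n$. Put
$$w_j(t,y):=\mathrm{dist}(t,2^{-j}\mathbb Z)+(y-2^{1-j})_+ .$$
Define $f:=0$ on $S$, and outside $S$ define
$$f(x):=\frac{x_1+\dots+x_n}{n-1}+\varepsilon t+(M+3)\inf_{j\ge0}w_j(t,y).$$
This function is l.s.c., and $S$ is its set of minimizers.

Suppose that $y>0$. Then $w_j(t,y)\to y$, and $w_j(t,y)<y$ for large $j$, so the infimum is attained at some $j$. Consider the corresponding majorant of $f$. Lowering the $n-1$ non-minimal coordinates together decreases it at rate at least $1$. If $t$ is not dyadic, moving all $n$ coordinates together, so that $t$ approaches a nearest point of $2^{-j}\mathbb Z$, decreases it at rate at least $M$. By (R3), condition (1) holds at $x$.

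Suppose that $y=0$, with $x_i=x_l=t$ and $i\ne l$. For large $j$, choose $\sigma\in\,]0,2^{-j}]$ with $t-\sigma\in2^{-j}\mathbb Z$. At the points $x\pm\sigma(e_i-e_l)$, the distance to $S$ is $t-\sigma$ and $w_j$ vanishes. Hence $f$ is at most $f(x)-\varepsilon\sigma$ there, and $\partial f(x)=\emptyset$ by (R4).

Thus (1) holds, although
$$f(t,\dots,t,0,0,\dots)=\Big(\frac n{n-1}+\varepsilon\Big)t ,$$
and this coefficient can be made arbitrarily close to $1$.

It would be interesting to determine the best constant in the spaces $L^p$ with $1<p<\infty$, $p\ne2$.
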